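# The Price of Many Fairness Constraints in $k$-Median

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $(\alpha,\beta)$-Fair $k$-Median, the clients belong to $\ell$ disjoint groups, and the share of each group in each cluster must lie in a prescribed interval. FPT algorithms achieve the ratio $3+\epsilon$ for this problem, even with outliers. The number of groups affects their running time but not their ratio. It is natural to hope for a similar guarantee in polynomial time when $\ell$ is fixed.

We show that the ratio must instead grow almost linearly with $\ell$. Assuming the Unique Games Conjecture, for every large fixed $\ell$ it is NP-hard, under randomized reductions, to approximate the problem within $\Omega(\ell/\log^3\ell)$. This holds for the usual four-fifths rule, and even if the centers are given. The proof rests on a nearly optimal lower bound for Lipschitz selections of convex sets in $\ell_\infty^d$, which we derive from an online regression algorithm. Under the randomized Exponential Time Hypothesis, we also show that the known $O(\log k)$-approximation in time $n^{O(\ell)}$ has the best possible ratio for its running time.

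## 1 Introduction

Applications of $k$-Median often impose several requirements on a clustering at once. Clusters may have capacities, some points may be discarded, and each protected group may have to be properly represented. Dabas, Gupta and Inamdar [8] asked whether approximation algorithms can accommodate such constraints simultaneously. They obtained the ratio $3+\epsilon$ in FPT time for capacities with outliers, and sketched the same result for fairness with outliers. In these results, an additional constraint costs running time and leaves the ratio unchanged. We study whether this remains true when the time must be polynomial in $k$.

> **If the number of simultaneous constraints is fixed, how must the ratio of a polynomial-time algorithm depend on that number?**

Fair clustering [3, 4, 7] is a natural setting for this question, since each group contributes one pair of constraints.

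> **$(\alpha,\beta)$-Fair $k$-Median (F$k$M)**
>
> **Input:** A set $C$ of $n$ clients and a set $\mathcal F$ of facilities in a metric space, an integer $k$, a partition of $C$ into groups $C_1,\dots,C_\ell$, and vectors $\alpha,\beta\in[0,1]^\ell$. Clients may be co-located.
>
> **Task:** Find an assignment $\sigma$ of the clients to at most $k$ facilities such that every cluster $X$ satisfies
> $$\beta_g|X|\le |X\cap C_g|\le\alpha_g|X|\qquad\text{for all } g,$$
> and $\sum_{c\in C}\operatorname{dist}(c,\sigma(c))$ is minimized.

Let $\rho_g=|C_g|/n$ be the share of group $g$. An instance follows the *four-fifths rule* if $\beta_g=\frac45\rho_g$ and $\alpha_g=\min\{1,\frac54\rho_g\}$ for all $g$. Lower bounds for F$k$M carry over to its generalizations with outliers or capacities.

**Known approximations.** Bera et al. [3] and Bercea et al. [4] obtain constant ratios in polynomial time if the fairness constraints may be violated additively. Without violations, Bandyapadhyay, Fomin and Simonov [2] obtain $3+\epsilon$ in time FPT in $k$, $\ell$ and $\epsilon$. This extends to outliers, with their number as a further parameter [8, 13]. Dai, Makarychev and Vakilian [9] give a randomized $O(\log k)$-approximation in time $n^{O(\ell)}$, and ask for the best ratio achievable in polynomial time.

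**Known hardness results.** Bandyapadhyay et al. [1] show that the two-group problem is essentially as hard as soft uniform capacitated $k$-Median. They also prove $n^{1-\epsilon}$ hardness for a variant with many overlapping groups. Cheng et al. [6] prove a tight threshold of $3$ for fractional fair $k$-Means. For a fixed number of disjoint groups, we know of no earlier lower bound for F$k$M that grows with that number.

### 1.1 Our Results and Techniques

Our main result is the following.

**Theorem 1 (Informal).** *Assuming the Unique Games Conjecture and $\mathsf{NP}\not\subseteq\mathsf{BPP}$, every polynomial-time algorithm for F$k$M with a fixed number $\ell$ of groups has ratio $\Omega(\ell/\log^3\ell)$.*

The degree of the polynomial may depend arbitrarily on $\ell$. A proof of the Unique Games Conjecture has been announced (see [5]), but we keep it as a hypothesis. Our second result does not use it.

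**Theorem 2 (Informal).** *For fixed $\ell$, it is NP-hard to approximate F$k$M within $\Omega(\log\ell)$. If $\ell$ is part of the input, then under the Exponential Time Hypothesis (ETH) the ratio $o(\log k)$ cannot be achieved in time $2^{k^{1-\epsilon}}n^{\mathrm{poly}(\ell)}$.*

| Running time | Fairness | Ratio | Reference |
|---|---|---|---|
| polynomial | additive violation | $O(1)$ | [3, 4] |
| FPT in $k,\ell,\epsilon$ | no violation | $3+\epsilon$ | [2] |
| $n^{O(\ell)}$ | no violation | $O(\log k)$ | [9] |
| $n^{f(\ell)}$, any $f$ | no violation | $\Omega(\ell/\log^3\ell)$ | Theorem 1 |
| $2^{k^{1-\epsilon}}n^{\mathrm{poly}(\ell)}$ | no violation | $\Omega(\log k)$ | Theorem 2 |

*Figure 1: Upper and lower bounds for F$k$M. In the fourth row, $\ell$ is fixed and $k$ tends to infinity, so that row is consistent with the third.*

**Clusters as converters.** When the size of a cluster crosses a threshold, the cluster needs one more client from some groups and tolerates one more from others. It thus converts one bundle of goods into another. We use this to encode a flow problem with conversions. A lower bound on the cost of such a flow comes from prices that vary slowly in space and make no conversion profitable.

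**Trees versus grids.** We construct convex sets in $\ell_\infty^d$, indexed by the nodes of a grid, such that neighboring sets have Hausdorff distance $O(\log^2d/d)$. Along a tree, one can therefore choose a point from each set while moving very little. In contrast, every choice on the whole grid moves by at least $1/2$ on some edge. Reading the points as prices, we obtain a *pattern* that can produce a target good cheaply, while tree-shaped structures made of the same nodes cannot.

It follows that every rule selecting a point from each compact convex set in $\ell_\infty^d$ has Lipschitz constant $\Omega(d/\log^2d)$. For comparison, the optimal constant in Euclidean space is $\Theta(\sqrt d)$ [20], and generalized Steiner points achieve $O(d)$ in every norm [18, 19].

**Hiding the pattern.** We connect many copies of the pattern's nodes by randomly sampled constraints of a unique game. Such sampling is a standard source of bounded-degree hard instances; see, e.g., [16]. A good labeling recovers the cheap production plan. If no good labeling exists, we show that the edges used by any cheap solution are almost a forest, so the tree prices apply.

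## 2 Preliminaries

All logarithms are binary. We first define the intermediate problem used in both reductions.

**Minimum Cost Flow with Conversions (MCFC).** We are given an undirected graph with positive integer edge lengths, a set $[h]$ of goods, and an integer import price $D\ge1$. Each vertex $v$ has a *stock* $s_v\in\mathbb Z^h$, whose negative entries are demands. It also has a multiset of *conversions* $(A,B)$, where $A,B\subseteq[h]$ and $B\ne\emptyset$. Executing $(A,B)$ consumes one unit of each good in $A$ and produces one unit of each good in $B$.

A solution executes each conversion at most once, ships integer amounts along edges, and imports integer amounts at vertices. All final stocks must be nonnegative. Its *cost* is the total distance traveled by shipped units, plus $D$ for each imported unit. Its *activity* is the sum of $|A|+|B|$ over the executed conversions.

The *width* $\omega$ of an instance is the largest value of $|A|+|B|$. Its *load* $\mu$ is the largest value of $\|s_v\|_1+\sum_{(A,B)\text{ at }v}(|A|+|B|)$, and we assume $\mu\ge1$. A price vector $\pi\in\mathbb R_{\ge0}^h$ is *admissible at $v$* if $\sum_{i\in B}\pi(i)\le\sum_{i\in A}\pi(i)$ for every conversion at $v$. Admissible vectors form a cone.

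**Lemma 1.** *Consider a solution of cost $X$, and let $\pi_v\in[0,D]^h$ be admissible at $v$ for every $v$. Suppose that $\|\pi_u-\pi_v\|_\infty$ is at most twice the length of $uv$ for every edge $uv$ that the solution uses. Then $-\sum_v\langle\pi_v,s_v\rangle\le 2X$.*

*Proof.* The total value of the final stocks is nonnegative. Conversions do not increase the value. Shipping or importing a unit increases it by at most twice the cost of that operation. ∎

**Lemma 2.** *An MCFC instance with $\nu$ vertices can be transformed, in time polynomial in the input and output sizes, into an F$k$M instance with $2h+1$ groups that follows the four-fifths rule. The new instance satisfies*
$$k=|\mathcal F|=O(\mu\nu),\qquad n\le\nu\,(2hD\mu)^{O(1)}(2h)^{O(\omega)},\qquad \min_g\rho_g\ge(2hD\mu)^{-O(1)}.$$
*Moreover:*

1. *An MCFC solution of cost $X$ and activity $X'$ yields a fair assignment of cost at most $X+3X'$.*
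2. *A fair assignment of cost $X$ yields an MCFC solution of cost at most $3X$.*

*Proof.* For each good $i$, create a *lower* group $i^-$ and an *upper* group $i^+$. We call these groups *special*, and add one *neutral* group. Give the special groups distinct primes $p_g$, namely the first $2h$ odd primes. Put $W=100hD\mu$ and $T_g=Wp_g$, and define
$$t_g(s)=\begin{cases}\lfloor s/T_g\rfloor+1&\text{if $g$ is lower,}\\ \lfloor s/T_g\rfloor&\text{if $g$ is upper.}\end{cases}$$

Let $P$ be the least power of two that is at least $200\mu\max_gp_g$. For a set $I$ of special groups, let $S_I=WP\prod_{g\in I}p_g$. Then $T_g$ divides $S_I$ exactly when $g\in I$, and both numbers are multiples of $W$. Hence, for $|s-S_I|<W$,
$$t_g(s)=\begin{cases}t_g(S_I)-1&\text{if $g\in I$ and $s<S_I$,}\\ t_g(S_I)&\text{otherwise.}\end{cases}\tag{1}$$

*Sites.* A site is a facility together with co-located clients. Each site has an index set $I$ and an initial size $s_0$. It holds $t_g(s_0)$ clients of each special group $g$, and its remaining clients are neutral.

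- Each vertex $v$ becomes a *depot* with $I=\emptyset$ and $s_0=S_\emptyset$. Here we add $s_v(i)$ to the count of $i^-$, and adjust the neutral count to preserve the size.
- Each conversion $(A,B)$ has a *first site*, with $I=A^-\cup B^+$ and $s_0=S_I-|I|$.
- It also has a *second site*, with $I=B^-\cup B^+$ and $s_0=S_I$.

Join both sites of a conversion to its depot by edges of length $1$. Add one further facility, the *reservoir*, joined to every depot by an edge of length $D$. Use the shortest-path metric, and let $k$ be the number of facilities.

*Group sizes.* Let $n_1$ be the total size of the sites, and let $n=1000n_1\max_gT_g$. Fill the reservoir so that there are $n$ clients in all, with
$$|C_g|=\Big\lfloor\frac{5n}{4T_g}\Big\rfloor+1\ \text{ for lower } g,\qquad |C_g|=\Big\lfloor\frac{4n}{5T_g}\Big\rfloor+1\ \text{ for upper } g.$$
The stated size bounds follow.

Under the four-fifths rule, $\beta_g$ for a lower group and $\alpha_g$ for an upper group lie in $(1/T_g,\,1/T_g+2/n)$. Therefore, in a cluster of size $1\le s\le2n_1$, these two constraints say exactly that a lower group has at least $t_g(s)$ clients and an upper group has at most $t_g(s)$ clients.

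*Part 1.* Keep the executed conversions, and choose the shipments and imports at minimum cost. A vertex that ends with a surplus of a good then receives none of it, so its total surplus is at most $\mu$.

Realize shipments of good $i$ by moving clients of $i^-$, and take imports from the reservoir. For each executed conversion, move one client of each group in

- $A^-$ from the depot to the first site,
- $B^+$ from the second site to the first site, and
- $B^-$ from the second site to the depot.

These moves form a flow for each group, of total cost at most $X+3X'$. Path decomposition gives an assignment with the same final counts and no greater cost.

The first site of an executed conversion ends with size $S_I$, and its second site ends with size $S_I-|I|$. The size of a depot changes by at most $2\mu$. By (1), all constraints involving $t_g$ hold.

The other constraints have slack. At a site of final size $s$, each special count is within $2\mu$ of $s/T_g\ge199\mu$. On the other hand, $\alpha_g>1.5/T_g$ for lower groups and $\beta_g<0.7/T_g$ for upper groups. The neutral share exceeds $0.9$ at every site and overall. Finally, every share in the reservoir is within a factor $1\pm0.01$ of the corresponding global share.

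*Part 2.* Regard a client of $i^-$ assigned from $a$ to $b$ as a unit of good $i$ shipped from $a$ to $b$. Regard such a client of $i^+$ as a unit shipped from $b$ to $a$. Use shortest paths, and contract each conversion site into its depot. Treat units leaving the reservoir as imports, and discard units entering it. This costs at most $X$.

Call a site *regular* if its final size $s$ satisfies $|s-S_I|<W$. Execute a conversion if its first site is regular and has $s\ge S_I$. Fairness and (1) give the following lower bounds on the net amount of good $i$ received by a regular site, summed over $i^-$ and $i^+$:

- $-s_v(i)$ at the depot of $v$;
- $\mathbf 1[i\in A]-\mathbf 1[i\in B]$ at the first site of an executed conversion;
- $0$ at any other first site, and at a second site, where the changes for $i^-$ and $i^+$ cancel.

Summed over the sites of a vertex, these are exactly the MCFC constraints.

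For an irregular site, put $\delta=|s-s_0|\ge W/2$. Its final count is at least $s/T_g\ge t_g(s_0)-1-\delta/W$ for a lower group. For an upper group it is at most $\alpha_gs\le t_g(s_0)+1+\delta/W$. So the site misses the bounds above by at most $2h(1+\delta/W)\le6h\delta/W$ units in total. Importing these units costs at most $\delta$. Every reassigned client travels distance at least $1$, so the values $\delta$ sum to at most $2X$. ∎

Every client in this instance is located at a facility, every facility has clients, and a union of fair clusters is fair. Thus the lemma also applies when centers are chosen among the clients, as in [9].

## 3 The Reduction

A *unique game* consists of a vertex set, an alphabet $\Sigma$, and a distribution over constraints $(v,v',\varphi)$. Here $v\ne v'$, and $\varphi$ is a permutation of $\Sigma$. A labeling satisfies the constraint if $\varphi$ maps the label of $v$ to that of $v'$. The *value* of the game is the largest probability of satisfaction over all labelings. We use the conjecture in its standard regular form.

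**Unique Games Conjecture** [14, 15]. *For every $\epsilon>0$ there is an alphabet $\Sigma$ for which it is NP-hard to distinguish value at least $1-\epsilon$ from value at most $\epsilon$, in games where each of $v$ and $v'$ is uniformly distributed.*

The following lemma is the main technical step. We prove it in Section 4.

**Lemma 3.** *For every sufficiently large power of two $d$, there is a finite graph $H$ with unit edge lengths, maximum degree at most $2d$, and a root $o$. Its nodes carry conversions on $h=O(d\log d)$ goods, one of which is the target. There are positive integers $\Gamma=\Omega(d/\log^2d)$ and $U$ with the following properties.*

1. *If conversions may be executed in arbitrary nonnegative rational amounts, then one unit of the target can be delivered to $o$, without stocks or imports, by a rational flow of cost at most $5U$.*
2. *Each node $x$ has a nonempty set $\Pi_x\subseteq[0,\Gamma U]^h$ of admissible prices, all of which give the target the price $\Gamma U$. For every edge $xx'$ and every $\pi\in\Pi_x$, some $\pi'\in\Pi_{x'}$ satisfies $\|\pi-\pi'\|_\infty\le1$. The set $\Pi_o$ has $\ell_\infty$-diameter at most $U$.*

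Fix $d$, and let $K$ be a common denominator of the solution in part 1. Define
$$D=\Gamma U,\qquad \Delta=(300D)^2,\qquad \gamma=\tfrac12(4d\Delta)^{-D},\qquad \lambda=K\Delta D/\gamma.$$
These constants depend only on $d$. We next choose $\epsilon\le1/(300D)$ sufficiently small, then the alphabet $\Sigma$, and finally a sufficiently large constant $Q$.

**The base graph.** Replace each vertex of the game by $Q$ clones. Let $V$ be the set of all clones, and let $N=|V|$. The multigraph $G$ has vertex set $V(H)\times V$.

Orient $H$ arbitrarily. For each edge $xx'$ of $H$, sample $\Delta N$ independent edges of *type* $xx'$, as follows. Draw a constraint $(v,v',\varphi)$, and independent uniform clones $u$ of $v$ and $u'$ of $v'$. Join $(x,u)$ to $(x',u')$, and mark the edge with $\varphi$.

**The lifted graph.** The graph $\widehat G$ has vertices $(x,u,a)$ with $a\in\Sigma$. Above each sampled edge, it has a unit-length edge from $(x,u,a)$ to $(x',u',\varphi(a))$ for every $a$. We prove the next lemma in Section 5.

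**Lemma 4.** *Suppose that the game has value at most $\epsilon$. With probability at least $0.8$, the following holds for every $S\subseteq V(\widehat G)$ that has at most $\lambda$ vertices above each vertex of $G$. There is a set of at most $\gamma N/2$ vertices of $G$ such that deleting everything above them turns $\widehat G[S]$ into a forest.*

**The MCFC instance.** Delete an edge of $G$, together with its lifts, if one of its endpoints has more than $2\Delta$ edges of that type. The remaining base graph $G'$ has maximum degree at most $4d\Delta$.

At $(x,u,a)$, place the conversions that Lemma 3(1) uses at $x$, with their amounts multiplied by $K\Delta$ as multiplicities. For each $u\in V$, add a *hub* that demands $K\Delta$ units of the target. Join it to $(o,u,a)$ for every $a$ by an edge of length $U$. All other stocks are zero, and the import price is $D$. Let $X_0=K\Delta NU$.

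**Lemma 5.** *If the game has value at least $1-\epsilon$, then with probability at least $0.9$ there is a solution of cost at most $7X_0$ and activity $O_d(N)$.*

*Proof.* Fix an optimal labeling, and let $a(u)$ be the label inherited by the clone $u$. Execute all conversions at the vertices $(x,u,a(u))$. Call an edge of $G$ *good* if it belongs to $G'$ and the labeling satisfies it. On the corresponding lift of each good edge of type $e$, ship $K$ times the flow that Lemma 3(1) sends on $e$. This costs at most $5X_0$. Supply the hub of $u$ from $(o,u,a(u))$, at total cost $X_0$. Import whatever is missing.

Nothing is missing at a vertex that has exactly $\Delta$ good edges of each incident type. The number of sampled edges of one incident type at a vertex is binomial, with mean $\Delta$ and variance at most $\Delta$. A sampled edge is unsatisfied with probability at most $\epsilon$. By Chebyshev's inequality, it is deleted with probability at most $2/\Delta$.

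Hence, on either side of a type, the absolute deviations of the good degrees from $\Delta$ have expected sum at most $N(\sqrt\Delta+\epsilon\Delta+2)\le\Delta N/(100D)$. The flow amounts in the pattern sum to at most $5U$. The expected import cost is therefore at most
$$D\cdot2\cdot5KU\cdot\frac{\Delta N}{100D}=\frac{X_0}{10}.$$
Markov's inequality completes the proof. ∎

**Lemma 6.** *If the conclusion of Lemma 4 holds, then every solution has cost at least $\Gamma X_0/4$.*

*Proof.* Suppose that a solution has cost $X<\Gamma X_0/4=K\Delta DN/4$. It is integral, so it uses at most $X$ edges of $\widehat G$. Call their endpoints *used*. At most $2X/\lambda\le\gamma N/2$ vertices of $G$ have more than $\lambda$ used vertices above them. Declare these vertices *bad*.

Apply Lemma 4 to the remaining used vertices, and declare the vertices it provides bad as well. There are at most $\gamma N$ bad vertices. The used edges of $\widehat G$ with no endpoint above a bad vertex form a forest.

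Root each tree of this forest and apply Lemma 3(2) from the root outward. This assigns a vector $\pi^0\in\Pi_x$ to each of its vertices $(x,u,a)$, with difference at most $1$ across every forest edge. Give every other vertex $(x,u,a)$ an arbitrary vector of $\Pi_x$, and every hub an arbitrary vector of $\Pi_o$.

For a vertex $z$ of $G'$, define
$$\kappa(z)=\min\{1,\ \operatorname{dist}_{G'}(z,\text{bad vertices})/D\}.$$
Use the prices $\kappa(x,u)\pi^0$ at $(x,u,a)$, and $\kappa(o,u)\pi^0$ at the hub of $u$. These prices are admissible and lie in $[0,D]^h$.

Across a forest edge they differ by at most $1+D\cdot\frac1D=2$. Across any other used edge of $\widehat G$, one vector is zero and the other has entries at most $1$. Across a hub edge they differ by at most $U$. Thus Lemma 1 applies.

At most $\gamma N(4d\Delta)^D=N/2$ vertices have $\kappa<1$. So at least half of the hubs give the target the price $D$. Lemma 1 yields $2X\ge K\Delta DN/2$, a contradiction. ∎

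We can now prove the formal version of Theorem 1.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for every sufficiently large $\ell$. Assuming the Unique Games Conjecture, it is NP-hard under randomized reductions to approximate F$k$M with at most $\ell$ groups within $c\,\ell/\log^3\ell$. This holds for instances that follow the four-fifths rule, have $k=|\mathcal F|$, and have all group shares bounded below by a positive function of $\ell$.*

*Proof.* Choose a power of two $d=\Theta(\ell/\log\ell)$ such that $2h+1\le\ell$. Multiply all lengths and the import price by an integer $J=O_d(1)$, large enough that the activity in Lemma 5 is at most $JX_0/3$. Then apply Lemma 2. The width, the load and the import price depend only on $d$. Hence the reduction takes polynomial time, and the shares are bounded as claimed.

If the game has value at least $1-\epsilon$, the fair optimum is at most $8JX_0$ with probability at least $0.9$. If it has value at most $\epsilon$, the fair optimum is at least $\Gamma JX_0/12$ with probability at least $0.8$. The gap is $\Gamma/96=\Omega(\ell/\log^3\ell)$. ∎

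It remains to prove Lemmas 3 and 4.

## 4 Single Pattern Case

In this section we prove Lemma 3. Let $w_1,\dots,w_d\in\{\pm1\}^d$ be the rows of a Hadamard matrix. For $u\in\mathbb R^d$, write
$$c_j=\langle u,w_j\rangle,\qquad c_{<j}=(c_1,\dots,c_{j-1}),\qquad r_j=\|c_{<j}\|_2.$$
By orthogonality, $u=\frac1d\sum_jc_jw_j$ and $\|c\|_2=\sqrt d\,\|u\|_2$. Consequently,
$$\|u\|_1\le\|c\|_2\le\sqrt d\,\|u\|_1.\tag{2}$$

### 4.1 Predicting the coefficients

We first predict each $c_j$ from $c_{<j}$ so that the errors, weighted by the vectors $w_j$, nearly cancel.

**Lemma 7.** *There are an integer $M$ with $d\le M=O(d^2)$ and positively homogeneous functions $f_j(c_{<j})$, with $f_1=0$, such that:*

1. *$|f_j|\le Mr_j$, and both $Mr_j+f_j$ and $Mr_j-f_j$ are convex.*
2. *For every $u$, we have $\big\|\sum_j(c_j-f_j)w_j\big\|_\infty\le O(\log^2d)\,\|u\|_1$.*

*Proof.* We start from the $p$-norm algorithm for online regression [11], and then smooth it.

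*The basic predictor.* Let $q=\log d$ and $\psi(\theta)=\frac12\|\theta\|_q^2$. Note that $\|w_j\|_q=2$. We use two standard facts for $q\ge2$ (see [11]). The dual norm of $\nabla\psi(\theta)$ is $\|\theta\|_q$, and
$$\psi(\theta+v)\le\psi(\theta)+\langle\nabla\psi(\theta),v\rangle+\tfrac{q-1}2\|v\|_q^2.$$
Starting from $\theta_0=0$, define
$$p_j=\langle\nabla\psi(\theta_{j-1}),w_j\rangle,\qquad \theta_j=\theta_{j-1}+\frac{c_j-p_j}{2q}\,w_j.$$
Each $p_j$ is a continuous, positively homogeneous function of $c_{<j}$.

In step $j$, the quantity $\psi(\theta)-\langle u,\theta\rangle$ changes by at most
$$(c_j-p_j)^2\Big(-\frac1{2q}+\frac{q-1}{2q^2}\Big)\le0.$$
Thus $\frac12\|\theta_j\|_q^2\le\|u\|_1\|\theta_j\|_q$, which gives $\|\theta_j\|_q\le2\|u\|_1$. It follows that
$$\Big\|\sum_{j\le i}(c_j-p_j)w_j\Big\|_\infty\le4q\|u\|_1\qquad\text{for all } i.\tag{3}$$
It also follows that $|p_j|\le4\|u\|_1$. Setting $c_j,\dots,c_d$ to zero does not change $p_j$, so (2) gives $|p_j|\le4r_j$.

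*Smoothing.* Let $\zeta$ be a centered Gaussian vector in $\mathbb R^d$ with covariance $d^{-2}I$, so that $\mathbb E\|\zeta\|_2\le d^{-1/2}$. Fix a smooth function $\chi\ge0$, independent of $d$ and supported in $[1,2]$, with $\int\chi(t)\,dt/t=1$. Define
$$p_j^\sigma(c_{<j})=\mathbb E\,p_j(c_{<j}+\sigma\zeta_{<j}),\qquad f_j(c_{<j})=\int_0^\infty\chi(r_j/\sigma)\,p_j^\sigma(c_{<j})\,\frac{d\sigma}\sigma.$$
A change of variable shows that $f_j$ is positively homogeneous. Only $\sigma\in[r_j/2,r_j]$ contributes, and there $|p_j^\sigma|\le8r_j$. Hence $|f_j|\le8r_j$.

*Part 1.* Let $r_j=1$ and $\sigma\in[1/2,1]$. Differentiate the Gaussian density, which has standard deviation $\sigma/d$. By Cauchy–Schwarz and the bound $|p_j|\le4r_j$, the first and second directional derivatives of $p_j^\sigma$ are $O(d)$ and $O(d^2)$. Those of $\chi(r_j/\sigma)$ are $O(1)$. So on the unit sphere, the Hessian of $f_j$ has operator norm at most some integer $M=O(d^2)$. We take $M\ge\max\{d,8\}$.

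By homogeneity, this Hessian annihilates the radial direction. The Hessian of $r_j$ on the unit sphere is the projection orthogonal to that direction. Therefore $Mr_j\pm f_j$ is convex on every line that avoids the origin. It is nonnegative and positively homogeneous, so it is also convex on lines through the origin.

*Part 2.* Assume $\|u\|_1=1$. Whenever $r_j>0$,
$$c_j-f_j=\int_0^\infty\chi(r_j/\sigma)\,(c_j-p_j^\sigma)\,\frac{d\sigma}\sigma.$$
By (2), only $\sigma\le\sqrt d$ contributes. For such $\sigma$, apply (3) to the vector with coefficients $c+\sigma\zeta$. By (2), its expected $\ell_1$-norm is at most $2$. Taking expectations gives
$$\Big\|\sum_{j\le i}(c_j-p_j^\sigma)w_j\Big\|_\infty\le8q\qquad\text{for all } i.$$
Since $r_j$ is nondecreasing, the sequence $\chi(r_j/\sigma)$ is bounded and has total variation $O(1)$. Summation by parts gives
$$\Big\|\sum_j\chi(r_j/\sigma)(c_j-p_j^\sigma)w_j\Big\|_\infty=O(q).$$
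So the scales $1/d\le\sigma\le\sqrt d$ contribute $O(q\log d)$ in total.

It remains to account for the scales $\sigma<1/d$ and for the indices with $r_j=0$. These involve only indices with $r_j\le2/d$, which form an initial segment. Each such index contributes at most $|c_j|+16/d$. The last one has $|c_j|\le1$, and all others have $|c_j|\le r_{j+1}\le2/d$. Their total contribution is $O(1)$. ∎

### 4.2 Slowly moving sets with no slowly moving selection

Put $L_j=(16M)^{d+1-j}$, and consider the box
$$\mathcal B=\{p\in\mathbb R^d:\ |\langle p,w_j\rangle|\le L_j\text{ for all } j\}.$$
Let $H$ consist of the corners and edges of all closed unit lattice cubes that meet $\mathcal B$. Its root $o$ is the origin. Every node $x$ satisfies $|\langle x,w_j\rangle|\le L_j+d\le2L_j$. Following the cubes along a segment from the origin shows that every node is within $dL_1+2d$ steps of $o$.

For each node $x$, let
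$$Y_x=\{y\in\mathbb R^d:\ |\langle y-x,w_j\rangle|\le L_j/2\text{ for all } j\}.$$
Every $y\in Y_x$ satisfies $\|y\|_\infty\le\Lambda$, where $\Lambda=3L_1$.

**Lemma 8.** *There is an integer $\Gamma\le d$ with $\Gamma=\Omega(d/\log^2d)$ for which the following hold.*

1. *There are nonempty compact convex sets $Z_x\subseteq Y_x$ such that adjacent sets have $\ell_\infty$-Hausdorff distance at most $1/\Gamma$.*
2. *For every choice of points $y_x\in Y_x$, some edge $xx'$ of $H$ has $\|y_x-y_{x'}\|_\infty\ge1/2$.*

*Proof. Part 1.* Define
$$S_x(u)=\frac1d\sum_j\Big(\langle x,w_j\rangle\,(c_j-f_j)+2ML_jr_j\Big).$$
Since $|\langle x,w_j\rangle|\le2L_j$, Lemma 7(1) shows that $S_x$ is convex. It is also positively homogeneous. Hence it is the support function of a nonempty compact convex set $Z_x$.

For adjacent nodes, $\|x-x'\|_1=1$. By Lemma 7(2),
$$|S_x(u)-S_{x'}(u)|=\frac1d\Big|\Big\langle x-x',\ \sum_j(c_j-f_j)w_j\Big\rangle\Big|\le\frac{\|u\|_1}\Gamma$$
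for a suitable $\Gamma=\Omega(d/\log^2d)$. This is the required bound on the Hausdorff distance.

Now take $u=\pm w_i$. Then $c_i=\pm d$, and all other coefficients vanish. For $j\le i$ we have $r_j=f_j=0$. For $j>i$ we have $r_j=d$ and $|f_j|\le Md$. Therefore
$$S_x(\pm w_i)\le\pm\langle x,w_i\rangle+4M\sum_{j>i}L_j\le\pm\langle x,w_i\rangle+L_i/2.$$
This shows that $Z_x\subseteq Y_x$.

*Part 2.* Extend $x\mapsto y_x$ multilinearly on each cube, obtaining a Lipschitz map $y:\mathcal B\to\mathbb R^d$. Multilinear interpolation reproduces the identity map, so $|\langle y(p)-p,w_j\rangle|\le L_j/2$ throughout $\mathcal B$.

Use the coordinates $\xi_j=\langle p,w_j\rangle$ and $\eta_j=\langle y(p),w_j\rangle$. As $\xi_j$ runs from $-L_j$ to $L_j$ with the other coordinates fixed, $\eta_j$ increases by at least $L_j$. Thus $\partial\eta_j/\partial\xi_j$ has average at least $1/2$ over $\mathcal B$.

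The trace of the Jacobian does not depend on the basis. Hence $\sum_i\partial y_i/\partial p_i$ has average at least $d/2$. Each term of this sum is a convex combination of coordinate differences along edges of $H$. One of those differences is therefore at least $1/2$. ∎### 4.3 Proof of Lemma 3

Let $U=2^b$ be the least power of two with $U\ge2d\Lambda$. Then $b=O(d\log d)$. We use $d$ *main* goods, whose prices form a vector $m$. We also use goods with prices $\tau_0,\dots,\tau_b$ and $\tau'_0,\dots,\tau'_{b-1}$. The good with price $\tau_b$ is the target. At node $x$, we want admissibility to mean
$$\tau'_i=\tau_i,\qquad\tau_{i+1}=\tau_i+\tau'_i\qquad(0\le i<b),\tag{4}$$
$$\big|\langle m-\tau_0(x+\Lambda\mathbf 1),\,w_j\rangle\big|\le\tau_0L_j/2\qquad(1\le j\le d).\tag{5}$$

Write each of these conditions as two linear inequalities. In those coming from (5), the main prices have coefficients $\pm1$. The coefficient of $\tau_0$ is an integer of absolute value at most $U$. Since (4) gives $\tau_i=2^i\tau_0$, we can replace that term by its binary expansion in the $\tau_i$.

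Every inequality now has the form $\sum_{i\in B}\pi(i)\le\sum_{i\in A}\pi(i)$. Place the corresponding conversions $(A,B)$ at $x$, omitting the vacuous ones with $B=\emptyset$.

*Part 2.* Let $\Pi_x$ consist of the vectors that satisfy (4) with $\tau_0=\Gamma$ and have $m=\Gamma(z+\Lambda\mathbf 1)$ for some $z\in Z_x$. Their main prices lie in $[0,2\Gamma\Lambda]\subseteq[0,U]$. Their other prices do not depend on $x$ or $z$, and the target has price $\Gamma U$. All claims follow from Lemma 8(1).

*Part 1.* The minimum cost of delivering one unit is a linear program with integer data. Its dual maximizes the target price at $o$, over admissible prices that differ by at most $1$ across each edge. The dual is feasible, so it suffices to bound its value by $5U$.

Suppose that a dual solution has value greater than $5U$. Write $\tau(x)$ for the price $\tau_0$ at $x$, and $m_x$ for the main prices there. The target price is $U\tau(x)$, so $\tau(o)>5$ and $\tau$ changes by at most $1/U$ per edge. Every node is within $U$ steps of $o$. Hence $\tau(x)>4$ for all $x$.

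By (5), the point $y_x=m_x/\tau(x)-\Lambda\mathbf 1$ lies in $Y_x$. For an edge $xx'$,
$$\tau(x)\,(y_x-y_{x'})=(m_x-m_{x'})+\big(\tau(x')-\tau(x)\big)(y_{x'}+\Lambda\mathbf 1).$$
The right-hand side has $\ell_\infty$-norm at most $1+2\Lambda/U\le2$. Thus $\|y_x-y_{x'}\|_\infty<1/2$ on every edge, contradicting Lemma 8(2). ∎

## 5 Analysis of the Lifted Case

We now prove Lemma 4. A union bound over all sets $S$ would be too expensive, because $|\Sigma|$ may be arbitrarily large compared with $1/\epsilon$. Instead, we use the fact that one label determines all labels in a connected subgraph of known shape.

Let $R=\max\{2,\lceil\log|\Sigma|\rceil\}$. Call a cycle of $G$ *short* if it has at most $R$ edges, counting two parallel edges as a cycle.

**Claim 1.** *For sufficiently large $Q$, with probability at least $0.9$, at most $\gamma N/4$ vertices of $G$ lie on short cycles.*

*Proof.* Fix a vertex and a length $i\le R$. There are at most $(2d\Delta N)^i$ choices of distinct sample indices for a cycle of length $i$ starting there. Each chosen edge starts at the required vertex with probability $1/N$. The last edge then ends at the correct clone with probability at most $1/Q$. So the expected number of such cycles is at most $(2d\Delta)^i/Q$. Sum over the vertices and lengths, and apply Markov's inequality. ∎

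Reveal the edges of $G$ in their sampling order. Call an edge a *hit for $S$* if one of its lifts joins two vertices of $S$ that are both already in large components. Here a component is *large* if it has at least $R$ vertices, and components are taken in the part of $\widehat G[S]$ above the earlier edges.

**Claim 2.** *Suppose that $\epsilon$ is sufficiently small in terms of $d$ alone, and that the game has value at most $\epsilon$. With probability at least $1-2^{-N}$, every set $S$ as in Lemma 4 has fewer than $\gamma N/4$ hits.*

*Proof.* Give each vertex of $G$ a set of $\lambda$ *slots*. An *advice string* specifies:

- for each sample index, a set of pairs of slot numbers that the sampled edge will join;
- a sequence of $\lfloor\lambda|V(G)|/R\rfloor$ labels, called *seeds*.

Since $|\Sigma|\le2^R$, the number of advice strings is at most $2^{\lambda^2|E(G)|+\lambda|V(G)|}=2^{O_d(N)}$.

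Fix an advice string. After each edge is revealed, join the specified slots and examine each component that has at least $R$ slots. If none of its slots is labeled, give its first slot the next seed. Then label its unlabeled slots by propagating through the revealed permutations, in a fixed order. Each seed accounts for at least $R$ newly labeled slots, so the seeds do not run out.

At all times, every vertex of $G$ has a list of at most $\lambda$ labels. These lists depend only on the advice and the revealed edges. Say that the next edge is *caught* if its permutation maps a listed label at its first endpoint to a listed label at its second endpoint.

Given the past, the next edge is caught with probability at most $4\lambda^2\epsilon$. To see this, let its type be $xx'$. Independently for each vertex of the game, choose one of $x,x'$, one clone, and one slot, uniformly at random. Give the vertex the label of that slot, or an arbitrary label if the slot has none. The expected value of this labeling is at least $1/(4\lambda^2)$ times the probability of being caught, and it is at most $\epsilon$.

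Thus at least $\gamma N/4$ edges are caught with probability at most $2^{|E(G)|}(4\lambda^2\epsilon)^{\gamma N/4}$. For sufficiently small $\epsilon$, the union bound over all advice strings is at most $2^{-N}$.

Finally, consider any outcome and any $S$. Put the vertices of $S$ into slots, and take the advice that records the actual edges of $\widehat G[S]$ and the correct seeds. The procedure then labels every large component correctly. Hence every hit for $S$ is caught. ∎

*Proof of Lemma 4.* Taking $Q\ge4$, both claims hold with probability at least $0.8$. Given $S$, select all vertices on short cycles and one endpoint of each hit. At most $\gamma N/2$ vertices are selected.

Suppose that a cycle of $\widehat G[S]$ has no vertex above a selected one. Each vertex of $\widehat G$ has exactly one edge above each incident base edge. So the projection of the cycle to $G$ never immediately retraces an edge. It also avoids all vertices on short cycles. Therefore any $R+1$ consecutive vertices of the projection are distinct.

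Let $e$ be the last revealed edge of the projection, and take a lift of $e$ on the cycle. The $R-1$ cycle edges on either side of this lift lie above edges other than $e$, which were revealed earlier. Both endpoints of the lift were thus already in large components. So $e$ is a hit and has a selected endpoint, a contradiction. ∎

## 6 Extension to a Growing Number of Groups

A simpler use of Lemma 2 gives a logarithmic gap with only a polynomial blow-up in $\ell$. This proves the formal version of Theorem 2.

**Theorem 4.** *The following hold for F$k$M under the four-fifths rule.*

1. *There is $c>0$ such that, for every sufficiently large fixed $\ell$, approximation within $c\log\ell$ is NP-hard on instances with at most $\ell$ groups.*
2. *Assume ETH. For all constants $a,\epsilon>0$ there is $c>0$ such that no algorithm achieves the ratio $c\log k$, for all large $k$, in time $2^{k^{1-\epsilon}}n^{O(\ell^a)}$. Under randomized ETH, this includes randomized algorithms.*

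*Proof.* We use the quasi-linear PCP theorem with bounded occurrences [10, 17]. It transforms a 3-CNF formula of size $N_0$, in polynomial time, into one with $N=N_0\,\mathrm{polylog}\,N_0$ clauses and $O(1)$ occurrences of each variable. Satisfiability is preserved. If the original formula is unsatisfiable, every assignment violates at least $\epsilon_0N$ clauses, for an absolute constant $\epsilon_0>0$.

Create a vertex for each literal occurrence, each clause, and each *conflict*, meaning a pair of opposite occurrences of one variable. Call the clauses and conflicts *tests*, and join each test to its occurrences by unit edges. The graph has $O(N)$ vertices and bounded degree.

Let the import price be an integer $D\ge2$. Greedily assign one of $h=2^{O(D)}$ goods to each test, so that tests with the same good are at distance greater than $2D$. A clause demands one unit of its good, and a conflict stocks one unit of its good. Each occurrence has one conversion, which consumes the goods of its conflicts and produces the good of its clause. The width and load are $O(1)$.

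If the formula is satisfiable, execute one true occurrence in each clause. No conflict has both occurrences executed, so the cost and activity are $O(N)$.

Otherwise, consider any solution. A clause *fails* if none of its occurrences is executed, and a conflict *fails* if both are. Dropping one occurrence from each failed conflict leaves a consistent set of literals, and each drop affects one clause. Hence at least $\epsilon_0N$ tests fail.

Absorb the executed conversions into the stocks, and remove all conversions. For each failed test $z$, add
$$\max\{0,\ D-\max\{1,\operatorname{dist}(v,z)\}\}$$
to the price of its good at every vertex $v$. For a fixed good, these functions have disjoint supports, and each vanishes at all other tests with that good and at their neighbors. A failed test and its neighbors have net stock $-1$ of its good, at price $D-1$. By Lemma 1, the cost is at least $\epsilon_0N(D-1)/2$.

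Lemma 2 now gives an F$k$M instance with gap $\Omega(D)$ and
$$\ell=2^{O(D)},\qquad k=\Theta(N),\qquad n=N\,2^{O(D)}.$$
Constant $D$ proves part 1.

For part 2, take $D=\lceil\delta\log N\rceil$, where $\delta>0$ is small enough that $\ell^a\le\sqrt N$ for large $N$. The gap is $\Omega(\delta\log k)$, and the stated running time is $2^{o(N_0)}$. By the sparsification lemma [12], this contradicts ETH. ∎

## 7 Conclusion

Under the stated hypotheses, the constant ratios for fair clustering in [2, 8] depend on FPT running time in an essential way. With a fixed number $\ell$ of groups, polynomial time forces a ratio of $\ell^{1-o(1)}$. When $\ell$ may grow, the best ratio in time $n^{O(\ell)}$ is $\Theta(\log k)$.

We do not prove an upper bound that depends on $\ell$ alone. Generalized Steiner points show that the selection gap behind Theorem 3 is at most linear in the dimension. Can they be used to obtain an $O(\ell)$-approximation? Also, the smallest groups in Theorem 3 have constant but very small shares. Does an almost linear lower bound hold when every share is at least $1/\mathrm{poly}(\ell)$, as it is in Theorem 4?
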